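# A short proof of the plug-in Kolmogorov-Smirnov limit for cumulated spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot test a point process model by rescaling $p$ i.i.d. trials with estimated intensities and placing them end to end. Their main theorem concerns the Kolmogorov-Smirnov statistic on a window $[0,p\theta]$, where $\theta>0$ is fixed and smaller than the mean number of points per trial. It says that the statistic keeps its usual limit when the estimates are nonnegative and their total $\mathbb L_1$ error is $o_{\mathbb P}(\sqrt p)$. We give a short proof under the same assumptions. It rests on one elementary estimate: moving the points of a unit Poisson process by $o_{\mathbb P}(\sqrt p)$ changes its counting function by $o_{\mathbb P}(\sqrt p)$, uniformly on the window. No concatenation at stopping times, inverse time change or functional limit theorem is needed.

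## 1 Introduction

A point process becomes a unit Poisson process when time is measured by its compensator. This is the usual basis for checking models of earthquakes and of spike trains [1, 2]. In practice the compensator is estimated, and the estimation error can alter the level of the test. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [3] proposed to estimate on all the trials and to test on a much smaller subsample. The central result for this method is their Theorem 1, on which their Tests 4 and 5 rest. Their oracle inequalities address the separate problem of estimation and are not considered here.

The only proof of that theorem known to us is the original one, in Additional File 1 of [3]. Later studies of Hawkes processes apply the test and refer to [3] for it [4–6]. Other recent tests remove the effect of estimation by transforming the test process [7, 8]. They concern regular parametric models and different statistics.

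Our aim is a simpler proof of the full theorem. We regard plug-in as a displacement of the points of one Poisson process. The displacement affects the number of points to the left of $x$ only through points lying near $x$, and a union bound shows that there are few such points, for all $x$ at once. Controlling estimation error through local oscillations is a classical idea for empirical processes of residuals (see for instance [9, 10]) and for random changes of time [11]. What we add is the observation that a crude form of this idea replaces the whole comparison argument of [3].

Section 2 contains the statements and a comparison with the original argument. The complete proof is Additional File 1. Additional File 2 holds complements.

We first fix the vocabulary, writing $T$ for $T_{max}$. The $i$th trial is a finite simple point process $N_i$ on $(0,T]$, adapted to a history $(\mathcal F^i_t)$. Its conditional intensity $\lambda_i$ is nonnegative and predictable, the compensator $\Lambda_i(t)=\int_0^t\lambda_i(s)ds$ is almost surely finite, and

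$$
\mathbb E\int H(t)\,dN_i(t)=\mathbb E\int H(t)\lambda_i(t)\,dt \tag{1}
$$

for every nonnegative predictable $H$ (see [12]). Trials are i.i.d. when their histories are independent and the pairs $(N_i,\lambda_i)$ have the same law. The notation $\|\cdot\|$ stands for the supremum norm on $[0,1]$.

Besides elementary probability, we use two classical theorems. Both are also used in [3], and neither involves estimation.

- **Time-rescaling theorem** [12–14]. Let $N$ be a simple, locally finite point process on $(0,\infty)$ with a conditional intensity. If its compensator $\Lambda$ is almost surely finite at all times and tends to infinity, then the points $\Lambda(\tau)$, $\tau\in N$, form a Poisson process of intensity 1. A short proof is recalled in Section 4.2.3.
- **Kolmogorov's theorem** [15]. If $F_r$ is the empirical distribution function of $r$ i.i.d. uniform variables on $[0,1]$, then $\sqrt r\sup_{u\in[0,1]}|F_r(u)-u|$ converges in law to a continuous distribution $\mathcal K$.

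## 2 Cumulated goodness-of-fit tests: plug-in as a displacement of Poisson points

### 2.1 The limit theorem

Let $\hat\lambda_1,\dots,\hat\lambda_p$ be nonnegative integrable random functions on $[0,T]$, and put $\hat\Lambda_i(t)=\int_0^t\hat\lambda_i(s)ds$. These estimates may depend in any way on $p$, on the trials and on further data. The cumulated process $\hat{\mathcal N}^{c,p}$ has one point

$$
\sum_{j<i}\hat\Lambda_j(T)+\hat\Lambda_i(t) \tag{2}
$$

for each $i\le p$ and each $t\in N_i$. As in the proof given in [3], every spike is counted, even if two of them have the same image. Statistics computed from an empty sample are set to 0.

**Theorem 1** (Theorem 1 of [3]). *Suppose that the trials are i.i.d. and that the nonnegative estimates $\hat\lambda_i$ satisfy*

$$
\frac1{\sqrt p}\sum_{i=1}^p\int_0^T|\hat\lambda_i(s)-\lambda_i(s)|\,ds\xrightarrow[p\to\infty]{\mathbb P}0. \tag{3}
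$$

*Fix $\theta$ with $0<\theta<\mathbb E\Lambda_1(T)\le\infty$. Then*

$$
Z_p:=\sqrt{\hat{\mathcal N}^{c,p}([0,p\theta])}\ \sup_{u\in[0,1]}\left|\frac{\hat{\mathcal N}^{c,p}([0,up\theta])}{\hat{\mathcal N}^{c,p}([0,p\theta])}-u\right|\xrightarrow[p\to\infty]{\mathcal L}\mathcal K .
$$

### 2.2 One Poisson process and one estimate

We join the trials *before* rescaling them, so that the junctions occur at deterministic times. By adjoining independent copies, we may suppose that the sequence of trials is infinite. Set

$$
N=\{(i-1)T+t:\ i\ge1,\ t\in N_i\},\qquad \lambda((i-1)T+t)=\lambda_i(t)\quad(0<t\le T),
$$

and $\Lambda(t)=\int_0^t\lambda(s)ds$. Define $\hat\lambda$ and $\hat\Lambda$ on $[0,pT]$ in the same way. The points (2) are exactly the $\hat\Lambda(\tau)$ with $\tau\in N$ and $\tau\le pT$. We compare the two counting functions

$$
\Pi(x)=\#\{\tau\in N:\Lambda(\tau)\le x\},\qquad
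\hat\Pi(x)=\#\{\tau\in N:\tau\le pT,\ \hat\Lambda(\tau)\le x\}=\hat{\mathcal N}^{c,p}([0,x]).
$$

No point is displaced by more than

$$
\varepsilon_p:=\sup_{t\le pT}|\hat\Lambda(t)-\Lambda(t)|\le\sum_{i=1}^p\int_0^T|\hat\lambda_i(s)-\lambda_i(s)|\,ds. \tag{4}
$$

**Proposition 1.** *If the trials are i.i.d. and $\mathbb E\Lambda_1(T)>0$, then $\Pi$ is a Poisson process of intensity 1. Moreover, for all $p\ge1$ and all $L,b>0$,*

$$
\mathbb P\Big(\sup_{0\le x\le L}|\hat\Pi(x)-\Pi(x)|>6b\Big)\le
\mathbb P(\varepsilon_p>b)+\mathbb P(\Lambda(pT)\le L)+\Big(\frac Lb+2\Big)\Big(\frac e4\Big)^b. \tag{5}
$$

Theorem 1 follows because, up to its normalization, the Kolmogorov-Smirnov statistic is a 2-Lipschitz function of the counting function.

### 2.3 Comparison with the original proof

The argument of [3] has the following stages.

1. Each trial is rescaled. The pieces are joined at stopping times by the strong Markov property, then completed by an independent Poisson process.
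2. The statistics are brought back to the original time scale through the generalized inverses of the true and estimated compensators. This gives two different random windows.
3. The numbers of points in these windows are compared by a Poisson tail bound.
4. Both compensators are clipped so as to become distribution functions.
5. Three auxiliary statistics are introduced, and their successive differences are bounded separately.

Here Stage 1 becomes a single application of the time-rescaling theorem, and Stages 2, 4 and 5 disappear. The tail bound of Stage 3, which [3] applies only at the end of the window, is applied along the whole window. This costs a union bound and controls the numerator and the denominator of the statistic together. We keep from [3] the law of large numbers for $\Lambda(pT)$ and the conditioning on the Poisson count. Both steps are written out below.

### 2.4 Two complements

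The proof controls the whole empirical process. With $L=p\theta$ and $u\in[0,1]$, let

$$
\hat\alpha_p(u)=\frac{\hat\Pi(uL)-u\hat\Pi(L)}{\sqrt{\hat\Pi(L)}},\qquad
\alpha_p(u)=\frac{\Pi(uL)-u\Pi(L)}{\sqrt{\Pi(L)}},
$$

so that $Z_p=\|\hat\alpha_p\|$.

**Corollary 1.** *Keep the assumptions of Theorem 1, but replace (3) by the weaker condition $\varepsilon_p=o_{\mathbb P}(\sqrt p)$. Then $Z_p$ still converges in law to $\mathcal K$, and $\|\hat\alpha_p-\alpha_p\|\to0$ in probability. The Cramér-von Mises statistic $\int_0^1\hat\alpha_p^2$ converges in law to $\int_0^1\beta^2$, where $\beta$ is a Brownian bridge.*

The second complement concerns ties, which can only occur when $\hat\lambda$ vanishes almost everywhere between two spikes. Counting them with multiplicity is the only possible reading of Theorem 1: Section 4.2.2 gives an example satisfying (3) in which the statistic diverges if tied points are merged.

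## 3 Conclusion

Under the assumptions of [3], the estimated cumulated counting process stays within $o_{\mathbb P}(\sqrt p)$ of a unit Poisson process on the window $[0,p\theta]$. This fact needs only a union bound, and it carries the Kolmogorov-Smirnov and Cramér-von Mises limits with it. The comparison is made path by path, which explains why the estimates may depend on the tested trials in an arbitrary way.

## 4 Additional Files

### 4.1 Additional file 1 — The short proof

#### 4.1.1 Proof of Proposition 1

At time $(i-1)T+t$, with $0\le t<T$, give $N$ the history $\mathcal F^1_T\vee\dots\vee\mathcal F^{i-1}_T\vee\mathcal F^i_t$. Once the first $i-1$ trials are fixed, a predictable process restricted to $((i-1)T,iT]$ is predictable for the $i$th trial. By independence and Fubini's theorem, (1) holds for $(N,\lambda)$ on each of these intervals, hence on their union. So $N$ has conditional intensity $\lambda$. The law of large numbers gives

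$$
\frac{\Lambda(pT)}p=\frac1p\sum_{i=1}^p\Lambda_i(T)\longrightarrow\mathbb E\Lambda_1(T)>0\quad\text{almost surely}. \tag{6}
$$

Thus $\Lambda$ tends to infinity, and $\Pi$ is a unit Poisson process by the time-rescaling theorem.

Consider the blocks $((j-1)b,jb]$ for $1\le j\le\lceil L/b\rceil+1$. There are at most $L/b+2$ of them, and they cover $(0,L+b]$. The number $Q$ of points of $\Pi$ in a block is Poisson with mean $b$, so

$$
\mathbb P(Q>2b)\le 4^{-b}\,\mathbb E\,2^Q=(e/4)^b .
$$

Hence, outside an event whose probability is at most the right-hand side of (5), we have $\varepsilon_p\le b$ and $\Lambda(pT)>L$, and no block contains more than $2b$ points. Assume these three properties and let $x\in[0,L]$. Since $\Lambda(pT)>L$, spikes after $pT$ do not contribute to $\Pi(x)$. Therefore

$$
\hat\Pi(x)-\Pi(x)=\sum_{\tau\in N,\ \tau\le pT}\Big(\mathbf 1_{\{\hat\Lambda(\tau)\le x\}}-\mathbf 1_{\{\Lambda(\tau)\le x\}}\Big).
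$$

Since $\varepsilon_p\le b$, a term vanishes unless $\Lambda(\tau)\in(x-b,x+b]$. This interval meets at most three blocks, so $|\hat\Pi(x)-\Pi(x)|\le6b$. $\square$

#### 4.1.2 Proof of Theorem 1

Take $L=p\theta$ and $b=\eta\sqrt p$ in (5), with $\eta>0$ fixed. The first term on the right tends to 0 by (3) and (4). The second does so by (6) and the choice of $\theta$, and the third because $e<4$. As $\eta$ is arbitrary,

$$
\Delta_p:=\sup_{0\le x\le L}|\hat\Pi(x)-\Pi(x)|=o_{\mathbb P}(\sqrt p).
$$

Let $M=\Pi(L)$ and $\hat M=\hat\Pi(L)$. The variable $M$ is Poisson with mean $L$, and $|\hat M-M|\le\Delta_p$. So $M/L$ and $\hat M/L$ both tend to 1 in probability.

Given $M=r$, the points of $\Pi$ in $[0,L]$, divided by $L$, form a uniform sample of size $r$, and $\|\alpha_p\|$ is its Kolmogorov-Smirnov statistic. If $q_r$ is the distribution function of this statistic, then $\mathbb P(\|\alpha_p\|\le z)=\mathbb E\,q_M(z)$. Since $M\to\infty$ in probability, Kolmogorov's theorem and bounded convergence show that $\|\alpha_p\|\to\mathcal K$ in law.

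Finally, the numerators of $\hat\alpha_p$ and $\alpha_p$ differ by at most $2\Delta_p$. On the event $\{M\hat M>0\}$, whose probability tends to 1,

$$
\Big\|\hat\alpha_p-\sqrt{M/\hat M}\;\alpha_p\Big\|\le\frac{2\Delta_p}{\sqrt{\hat M}}=o_{\mathbb P}(1). \tag{7}
$$

By Slutsky's lemma, $Z_p=\|\hat\alpha_p\|\to\mathcal K$ in law. $\square$

### 4.2 Additional file 2 — Complements

#### 4.2.1 Proof of Corollary 1

Section 4.1.2 uses (3) only to obtain $\varepsilon_p=o_{\mathbb P}(\sqrt p)$, which proves the first claim. The second follows from (7), because $M/\hat M\to1$ in probability and $\|\alpha_p\|=O_{\mathbb P}(1)$.

For the third, recall the classical convergence in law of $r\int_0^1(F_r(u)-u)^2du$ to $\int_0^1\beta^2$ [15]. Conditioning on $M$ as above gives the same limit for $\int_0^1\alpha_p^2$. The $\mathbb L_2$ norms of $\hat\alpha_p$ and $\alpha_p$ differ by at most $\|\hat\alpha_p-\alpha_p\|$, and the result follows. $\square$

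#### 4.2.2 Proof that tied points cannot be merged

Take $T=1$, $\lambda_i\equiv1$, $\theta=1/2$ and $a=p^{-1/3}$. Whenever $i\le p/4$ and $N_i$ consists of exactly two points at distance at most $a$, set $\hat\lambda_i=0$ between these points. Set $\hat\lambda_i=1$ everywhere else.

The number $J$ of modified trials is binomial with parameters $\lfloor p/4\rfloor$ and $e^{-1}(a-a^2/2)$. Hence $J/p^{2/3}\to1/(4e)$ in probability. The total $\mathbb L_1$ error is at most $aJ=O_{\mathbb P}(p^{1/3})$, so (3) holds.

By Theorem 1, $\hat\Pi(L/2)-\hat\Pi(L)/2=O_{\mathbb P}(\sqrt p)$. Merging ties removes $J$ points, all in $[0,L/2]$, and so lowers this quantity by $J/2$. The statistic of the merged process is then at least $(J/2-O_{\mathbb P}(\sqrt p))/\sqrt{\hat M}$, which tends to infinity in probability. $\square$

#### 4.2.3 Proof of the time-rescaling theorem

For convenience we recall the classical exponential martingale argument (compare [12, 14]). Let $f\ge0$ be continuous on $[0,\infty)$ and zero outside $[0,a]$. Put $g=1-e^{-f}$ and

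$$
Y_t=\exp\Big(-\int_{(0,t]}f(\Lambda(s))\,dN(s)+\int_0^{\Lambda(t)}g(x)\,dx\Big)\le e^a .
$$

The process $H(t)=Y_{t-}\,g(\Lambda(t))$ is nonnegative and predictable. At a point $\tau$ of $N$, $Y$ jumps by $-H(\tau)$. Between points it is absolutely continuous with derivative $H\lambda$, and it is constant once $\Lambda$ exceeds $a$. Thus

$$
Y_\infty=1-\int H\,dN+\int H\lambda\,dt .
$$

The last integral is at most $ae^a$, so the defining property (1) of an intensity gives $\mathbb EY_\infty=1$. Since $\Lambda$ tends to infinity, this reads

$$
\mathbb E\exp\Big(-\sum_{\tau\in N}f(\Lambda(\tau))\Big)=\exp\Big(-\int_0^\infty\big(1-e^{-f(x)}\big)dx\Big).
$$

The right-hand side is the Laplace functional of the unit Poisson process, and the Laplace functional determines the law. $\square$
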